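# Sharp Limits on the Power of Empirical Likelihood Tests for Complete Independence of High Dimensional Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a normal sample of size $n$ and dimension $p$, where $p\to\infty$ and $p/n$ is bounded. Qi and Zhou test complete independence with a one-sided empirical likelihood statistic $\ell_n$, which they multiply by a factor $Q_n$ to raise its power. We determine how much such modifications can gain under local alternatives. At level $0.05$, the sharp lower bound on the efficiency of $\ell_n$ relative to Schott's test is $0.1057$. The statistic $Q_n^\gamma\ell_n$ has efficiency at least one against all local alternatives if and only if $\gamma\ge 3/2$. When all correlations are $O((np)^{-1/2})$, no test based on a fixed finite collection of sums of smooth functions of the squared sample correlations can beat Schott's test of the same size by more than an explicit term of order $p^{-2}$. For each such alternative, some $\gamma$ attains this bound. Under equal correlations and at equal size, multiplying by $Q_n$ lowers the power whenever the limiting power exceeds $1/2$.

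**Keywords:** Empirical likelihood; complete independence test; high dimension; relative efficiency; power envelope

## 1. Introduction

Many tests for high dimensional data are built from pairwise summaries of the variables. Such tests often have the same limiting power, and the differences seen in simulations are mixed with differences in size. Ranking them requires a wider class of alternatives or a finer approximation.

Take a sample of size $n$ from a $p$-dimensional normal distribution with correlation matrix $\Gamma=(\rho_{ij})$, and let $r_{ij}$ be the Pearson sample correlations. Complete independence is the hypothesis
$$H_0:\Gamma=I_p .$$
Put $m=n-1$ and $N=p(p-1)/2$. The letter $e$ runs over the $N$ pairs $\{i,j\}$, and we write $x_e=\sqrt m\,r_e$ and $y_e=x_e^2$.

Schott [14] rejects $H_0$ for large values of
$$Z=\frac{1}{\sigma\sqrt N}\sum_e(y_e-1),\qquad \sigma^2=\frac{2(m-1)}{m+2}.$$
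Chang and Qi [3] show that $Z$ is asymptotically standard normal under $H_0$ whenever $n,p\to\infty$. Leung and Shao [10] find its limiting power when $p/n$ is bounded. Its null distribution for heavy-tailed data is studied by Chen, Pan and Wang [4] and by Heiny, Hu and Seo [7].

Qi and Zhou [13] apply one-sided empirical likelihood to the $y_e$. With $\log x=-\infty$ for $x\le0$, their statistic is
$$\ell_n=2\sup_{t\ge0}\sum_e\log\{1+t(y_e-1)\}.$$
They prove that its null limit is $\xi^2I(\xi>0)$, where $\xi\sim N(0,1)$. In their simulations $\ell_n$ rejects less often than Schott's test, so they propose $Q_n\ell_n$, where
$$Q_n=\frac{2(n-1)(n+1)}{3(p-1)(p+4)}\sum_e r_e^4 .$$
They assess power only by simulation, under equal correlations.

In this paper we ask how far the power can be improved. We consider the family
$$\ell_{n,\gamma}=Q_n^\gamma\,\ell_n,\qquad \gamma\in\mathbb R,$$
which contains their statistics at $\gamma=0$ and $\gamma=1$. Over arbitrary local alternatives, we prove efficiency bounds of the kind found for rank tests by Hodges and Lehmann [8] and Chernoff and Savage [6]. Under dense alternatives all these tests have the same limiting power. There we prove an upper bound on power to order $p^{-2}$ and compute how far each $\ell_{n,\gamma}$ falls short of it.

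For independent observations, higher order power comparisons of empirical likelihood are given by Chen [5] and Bravo [2]. Comparing efficient tests on a thin strip around their common boundary is an idea found in Bickel, Chibisov and van Zwet [1]. The quadratic form of our power loss parallels that of Kumon and Amari [9]. These results do not apply here, because the $y_e$ are dependent and, under the alternative, not even pairwise independent. We derive the required expansion in total variation, using the iterated covariance identity of Nourdin and Peccati [11]. We know of no earlier power theory for $\ell_n$ or $Q_n\ell_n$.

Section 2 states the results, Section 3 evaluates them at level $0.05$, and Section 4 contains the proofs.

## 2. Main Results

Throughout, the data are normal, $p=p_n\to\infty$, and $p/n$ is bounded. The matrix $\Gamma$ may depend on $n$. We write $\Phi$ for the standard normal distribution function and $\phi$ for the standard normal density in any dimension. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. Define
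$$b_e=\frac{m\rho_e^2}{p},\qquad \theta_n=\sum_e b_e,\qquad B_n=\sum_e b_e^2 .$$
An alternative is *local* if $\theta_n\to\theta\in(0,\infty)$.

### 2.1. Efficiency under local alternatives

Leung and Shao [10, display (2.15) of the arXiv version] prove that under any local alternative
$$\xi_n:=\frac1p\sum_e(y_e-1)-\theta_n\ \overset d\to\ N(0,1).\tag{1}$$
Thus Schott's test has power $\Phi(\theta_n-z)+o(1)$. Since $\theta_n$ is proportional to $n-1$, a test with power $\Phi(\eta\theta_n-z)+o(1)$ is matched by Schott's test on about $\eta n$ observations. We call $\eta$ its *efficiency*.

**Theorem 1.** *Under any local alternative,*
$$P(\ell_{n,\gamma}>z^2)=\Phi(\eta_{n,\gamma}\theta_n-z)+o(1),$$
*where*
$$\eta_{n,\gamma}\theta_n=z+\sup_{t>0}\Big\{\frac1t\sum_e\log(1+tb_e)-\frac{z^2}{2t(1+2B_n/3)^{\gamma}}-\frac t2\Big\}.\tag{2}$$
*Moreover, the following hold.*

1. *Let $\eta_*\in(0,1)$ solve $\eta_*-\log\eta_*=1+z^2/2$. Then $\eta_*\le\eta_{n,0}\le1$, and $\eta_*$ cannot be replaced by a larger constant.*
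2. *$\eta_{n,1}\ge1-z/(4\sqrt6)$.*
3. *If $\gamma\ge3/2$, then $\eta_{n,\gamma}\ge1$, and $\liminf\eta_{n,\gamma}>1$ whenever $\liminf B_n>0$. If $\gamma<3/2$, then $\lim\eta_{n,\gamma}<1$ for some local alternative.*

The examples for parts 1 and 3 have $p/n\to0$ and a single nonzero correlation. The constant $\eta_*$ is approached as $\theta\to\infty$.

### 2.2. A power bound under dense alternatives

A local alternative is *dense* if
$$\max_e|\rho_e|=O\big((np)^{-1/2}\big)\qquad\text{and}\qquad \frac{N\sum_e\rho_e^4}{(\sum_e\rho_e^2)^2}\to\kappa .$$
Equal correlations, as in the simulations of [13], give $\kappa=1$. Every $\kappa\ge1$ occurs: take equal correlations among $\lfloor p/\sqrt\kappa\rfloor$ of the variables.

Under dense alternatives, (2) gives $\eta_{n,\gamma}\to1$ for every $\gamma$. At the nominal critical value, rescaling has the following effect.

**Proposition 2.1.** *Under a dense alternative, and under $H_0$ with $\theta=0$,*
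$$P(\ell_{n,\gamma}>z^2)-P(\ell_n>z^2)=\frac{2\gamma z(z-1)\phi(\theta-z)}{p}+o(p^{-1}).$$

So at order $1/p$, rescaling changes size and power just as a shift of the critical value would. We therefore compare tests of exact size $\alpha$, which is possible because the null distributions involve no unknown parameters. Let $\beta_S$ and $\beta_\gamma$ be the powers of the exact size $\alpha$ tests that reject for large $Z$ and large $\ell_{n,\gamma}$, randomizing on ties if needed.

**Theorem 2.** *Fix smooth functions $g_1,\dots,g_K$ on $[0,\infty)$ which, together with each of their derivatives, grow at most polynomially. Let $\psi_n$ be any test of size at most $\alpha$ that is a measurable function of*
$$\sum_e g_1(y_e),\ \dots,\ \sum_e g_K(y_e).$$
*It may be randomized and may depend on the alternative. Under a dense alternative,*
$$E\psi_n\le\beta_S+\frac{(3-\kappa)^2\theta^3\phi(\theta-z)}{6p^2}+o(p^{-2}).$$

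**Theorem 3.** *Under a dense alternative,*
$$\beta_\gamma=\beta_S+\frac{\theta\phi(\theta-z)}{6p^2}\Big[(3-\kappa)^2\theta^2-\big\{(3-\kappa)\theta-(3-2\gamma)z\big\}^2\Big]+o(p^{-2}).$$
*In particular, the bound of Theorem 2 is attained at $\gamma=3/2-(3-\kappa)\theta/(2z)$.*

The proof shows that the test based on $\ell_{n,\gamma}$ agrees with a test covered by Theorem 2, except on an event of probability $o(p^{-2})$. Theorem 3 has three consequences.

* Under equal correlations,
$$\beta_0-\beta_1=\frac{4\theta z(\theta-z)\phi(\theta-z)}{3p^2}+o(p^{-2}).$$
The rescaling of [13] therefore lowers the power when the limiting power $\Phi(\theta-z)$ exceeds $1/2$, and raises it when the limiting power is below $1/2$.
* Under equal correlations, $\ell_n$ itself beats Schott's test when $\theta>3z/4$. It attains the upper bound at $\theta=3z/2$.
* The exponent $3/2$ is the only one for which $\beta_\gamma\ge\beta_S-o(p^{-2})$ under all dense alternatives, as the case $\kappa=3$ shows. By Theorem 1, it is also the smallest exponent whose efficiency is never below one.

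**Remark.** Theorem 2 does not cover tests that use the signs or positions of the correlations, such as tests based on the largest eigenvalue.

## 3. Numerical Illustration

Let $\alpha=0.05$. The numbers below come from the limiting formulas, not from simulation.

In Theorem 1, $\eta_*\approx0.1057$, so $\ell_n$ can need up to about $9.46$ times as many observations as Schott's test. With one correlated pair and $p/n\to0$, power $0.8$ requires $\theta\approx11.1$ for $\ell_n$ and $\theta\approx2.49$ for Schott's test, a ratio of about $4.5$. Multiplying by $Q_n$ raises the worst-case efficiency to at least $0.83$. Multiplying by $Q_n^{3/2}$ raises it to $1$.

Under equal correlations, the limits of $p^2(\text{power}-\beta_S)$ are as follows.

| Limiting power | $\ell_n$ | $Q_n\ell_n$ | $Q_n^{3/2}\ell_n$ | Upper bound |
|---|---|---|---|---|
| 0.3 | −0.15 | 0.30 | 0 | 0.33 |
| 0.5 | 0.89 | 0.89 | 0 | 1.18 |
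| 0.8 | 2.87 | 1.58 | 0 | 2.87 |
| 0.9 | 2.86 | 1.42 | 0 | 2.93 |

Rescaling is thus valuable when a few correlations carry the signal. Under equal correlations and at conventional power, the original statistic is already close to the bound.

## 4. Proofs

The sample correlation matrix has the law of $U^{\mathsf T}U$. Here $U$ has columns $u_i=X_i/|X_i|$, the $X_i$ are the columns of $X=G\Gamma^{1/2}$, and $G$ is an $m\times p$ standard Gaussian matrix.

*Proof of Theorem 1.* Put $\zeta_e=\sqrt m(r_e-\rho_e)$. Since $|r_{ij}|\le1$,
$$|r_{ij}-\rho_{ij}|\le\big|\langle X_i,X_j\rangle/m-\rho_{ij}\big|+\big|1-|X_i||X_j|/m\big| .$$
Hence every moment of $\zeta_e$ is bounded uniformly in $e$ and $n$. Write
$$\omega_e:=\frac{y_e-1}{p}=b_e+v_e+d_e,\qquad v_e=\frac{\zeta_e^2-1}{p},\qquad d_e=\frac{2\sqrt m\rho_e\zeta_e}{p}.$$
Then $\max|v_e|=o_P(1)$ and $E\sum d_e^2=O(1/p)$.

Because $\sum\rho_e^2=O(1)$, only $O(p)$ correlations exceed $p^{-1/2}$ in absolute value. So all but $O(p^3)$ of the pairs $(e,f)$ involve four distinct variables whose correlations are all at most $p^{-1/2}$ in absolute value. Uniformly over these pairs, $(\zeta_e,\zeta_f)\overset d\to N(0,I_2)$ by the central limit theorem. Computing the mean and variance now gives $\sum v_e^2\overset P\to1$.

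Fix $T$, and for $0\le t\le T$ let $k(\omega)=\log(1+t\omega)-t\omega$. We have $k(0)=k'(0)=0$, and $k''$ is bounded on $[-1/(2T),\infty)$. Thus, with probability tending to one,
$$|k(\omega_e)-k(b_e)-k(v_e)|\le C\{b_e|v_e|+|d_e|(b_e+|v_e|+|d_e|)\}\quad\text{for all }e.$$
The sum of the right side over $e$ is $o_P(1)$. Therefore, uniformly on $[0,T]$,
$$\sum_e\log(1+t\omega_e)=t\xi_n-\frac{t^2}2+\sum_e\log(1+tb_e)+o_P(1).\tag{3}$$
The same argument with $k(\omega)=\omega^2$ gives $\sum\omega_e^2=1+B_n+o_P(1)$. Hence
$$Q_n=\frac{1+o(1)}{3N}\sum_e(1+p\omega_e)^2=1+\frac{2B_n}3+o_P(1).$$

The left side of (3) and its approximation are concave and vanish at $0$. For large $T$, both are negative at $T$ with probability close to one. So we may take suprema over all $t\ge0$ in (3). Twice the supremum of the approximation exceeds $c>0$ exactly when $\xi_n>-\Delta_n(c)$, where
$$\Delta_n(c)=\sup_{t>0}\Big\{\frac1t\sum_e\log(1+tb_e)-\frac c{2t}-\frac t2\Big\}.$$
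The functions $\Delta_n$ are convex and satisfy $-\sqrt c\le\Delta_n(c)\le\theta_n-\sqrt c$. They are therefore equicontinuous on compact subsets of $(0,\infty)$. The power formula follows from (1), and we also obtain $\eta_{n,0}\le1$.

For the lower bound in part 1, use $\sum\log(1+tb_e)\ge\log(1+t\theta_n)$. Put $s=1/\eta_*-1$, so that $\log(1+s)-z^2/2=\eta_*s$. If $\theta_n\ge s/z$, the choice $t=s/\theta_n$ gives $\eta_{n,0}\theta_n\ge\eta_*\theta_n+z/2$. Otherwise $t=z$ gives
$$\eta_{n,0}\theta_n\ge\frac{\log(1+z\theta_n)}z\ge\frac{\theta_n}{1+z\theta_n}\ge\eta_*\theta_n .$$

For sharpness, let $p/n\to0$, let $\rho_{12}^2=\theta p/m$, and let all other correlations vanish. The tangent inequality $\log(1+x)-z^2/2\le\eta_*x$ gives $\eta_{n,0}\le\eta_*+z/\theta$, and $\theta$ is arbitrary.

Next, inserting $\log(1+x)\ge x-x^2/2$ in (2) yields
$$\eta_{n,\gamma}\ge1-\frac z{\theta_n}\Bigg\{\sqrt{\frac{1+B_n}{(1+2B_n/3)^\gamma}}-1\Bigg\}.$$
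For $\gamma=1$, the expression in braces is at most
$$\frac{B_n}{6+4B_n}\le\frac{\sqrt{B_n}}{4\sqrt6}\le\frac{\theta_n}{4\sqrt6}.$$
This proves part 2. The first assertion of part 3 follows from $(1+2B/3)^{3/2}>1+B$ for $B>0$.

Finally, take the single-pair example with $\theta$ small. The maximizer in (2) is $z+O(\theta)$, and expanding the logarithm gives
$$\eta_{n,\gamma}=1-(3-2\gamma)z\theta/6+O(\theta^2).$$
This is below one for small $\theta$ if $\gamma<3/2$. $\square$

The remaining proofs use three lemmas. From now on, either $H_0$ holds, with $\theta=0$, or the alternative is dense. Then $\delta_e:=\sqrt m\rho_e=O(p^{-1/2})$, and the absolute row sums of $\Gamma$ are bounded.

After adding functions and removing redundant ones, we may assume that $g_1(y)=y$, $g_2(y)=y^2$, and $1,g_1,\dots,g_K$ are linearly independent. Orthonormalize $1,g_1(x^2),\dots,g_K(x^2)$, in this order, under the null law of $x_e$. Call the result $1,h_1,\dots,h_K$, and put
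$$F_a=N^{-1/2}\sum_e h_a(x_e),\qquad F=(F_1,\dots,F_K).$$
Then $F_1=Z$, and the tests of Theorem 2 are functions of $F$.

The coefficients of the $h_a$ converge to those of the functions $H_a$ obtained in the same way under $N(0,1)$. In terms of Hermite polynomials, $H_1=\mathrm{He}_2/\sqrt2$ and $H_2=\mathrm{He}_4/\sqrt{24}$. Set $\mu_{abc}=\sqrt2\,E(H_aH_bH_c)(\xi)$. Then
$$\mu_{111}=4,\qquad\mu_{211}=2\sqrt3,\qquad\mu_{a11}=0\quad(a\ge3).$$

**Lemma 1.** *We have $EZ\to\theta$, $\operatorname{Var}Z=1+O(p^{-1/4})$, and*
$$EF_2=\frac{\kappa\theta^2}{\sqrt3\,p}+o(p^{-1}),\qquad EF_a=o(p^{-1})\quad(a\ge3).$$
*If at least one index exceeds $1$, then*
$$\operatorname{Cov}(F_a,F_b)=I(a=b)+\frac{\theta\mu_{ab1}}p+o(p^{-1}),\qquad \operatorname{cum}(F_a,F_b,F_c)=\frac{\mu_{abc}}p+o(p^{-1}),$$
*and the fourth order joint cumulants are $o(p^{-1})$.*

*Proof.* A cumulant of order $k\le4$ is $N^{-k/2}$ times the sum, over $e_1,\dots,e_k$, of
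$$C(\delta)=\operatorname{cum}\big(h_{a_1}(x_{e_1}),\dots,h_{a_k}(x_{e_k})\big).$$
The edges $e_s$ form a multigraph $\mathcal G$ on $v$ vertices, and $C$ depends only on the $\delta_{ij}$ among these vertices. The tuples with a given $v$ have total weight $O(p^{v-k})$.

*Step 1: a normal approximation.* Define $C_\infty$ by replacing the distinct $x_e$ with independent $N(\delta_e,1)$ variables. We work on the cube $\max|\delta_{ij}|\le1$, with $m$ large.

In every $L^q$ we have $x_{ij}=m^{-1/2}\langle X_i,X_j\rangle+O(m^{-1/2})$. The main terms form a normalized sum of independent vectors, with mean $\delta$ and covariance $I+O(m^{-1/2})$. Lindeberg's replacement argument gives $C-C_\infty=O(m^{-1/2})$.

The $j$th $\delta$-derivatives of the log likelihood are $m^{-j/2}$ times sums of $m$ independent terms, and these terms are centered when $j=1$. The derivatives therefore have bounded moments. It follows that each derivative of $C$ is bounded uniformly in $m$, and the same is true of $C_\infty$. By the interpolation inequality $\|f\|_{C^j}\le c_j\|f\|_{C^0}^{1/2}\|f\|_{C^{2j}}^{1/2}$,
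$$\text{every derivative of }C-C_\infty\text{ is }O(m^{-1/4}).\tag{4}$$

*Step 2: vanishing Taylor coefficients.* Index the monomials $\delta^M$ by multigraphs $M$, and let $|M|$ be the number of edges. Suppose $\delta^M$ has a nonzero coefficient in the Taylor expansion of $C$ at $0$. We claim the following.

(a) Every vertex has even degree in $M$. In particular, $|M|\ne1$.

(b) If $\mathcal G$ is disconnected, then $M$ touches at least two vertices of each component of $\mathcal G$.

(c) If $e_s$ is a bridge of $\mathcal G$, then the $M$-degrees sum to at least $d$ on each of its two sides. Here $d=2$ if $a_s=1$, and $d=4$ if $a_s\ge2$.

Claim (a) holds because $C$ is unchanged when a variable changes sign.

For (b), set $\delta_{ij}=0$ outside the support of $M$. Suppose at most one vertex of some component is touched. By rotation invariance, the sample correlations within that component are then independent of those within the other components. The cumulant vanishes, and so does the coefficient of $\delta^M$.

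For (c), each product in the moment formula for $C$ has a factor that contains $h_{a_s}(x_{e_s})$. It suffices to prove the claim for that moment. On Gaussian densities, $\partial/\partial\rho_{ij}=\langle\nabla_{X_i},\nabla_{X_j}\rangle$. So the $M$th derivative of the moment at $0$ is the null expectation of its integrand times a polynomial of degree at most $\deg_M(i)$ in each $X_i$.

Apply one Haar orthogonal matrix $O$ to all the $X_i$ on one side of the bridge. The null law and all other factors $h$ are unchanged. If the degrees on that side sum to less than $d$, the polynomial has degree less than $d$ in $O$. On the other hand, $h_{a_s}$ is orthogonal to all polynomials of degree less than $d$, so it contains only spherical harmonics of degree at least $d$. These representations do not occur in tensor powers of $\mathbb R^m$ of order less than $d$. The average over $O$ is therefore zero, which proves (c).

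*Step 3: terms with $v=2$.* Here $C$ is an even function of a single $\delta$. The $j$th derivative of $Ef(\delta+\xi)$ at $0$ is $E(f\,\mathrm{He}_j)(\xi)$. So (4) and (c) give
$$Eh_1(x_e)=\frac{1+o(1)}{\sqrt2}\delta_e^2,\qquad Eh_2(x_e)=\frac{1+o(1)}{\sqrt{24}}\delta_e^4,\qquad Eh_a(x_e)=o(\delta_e^4)\quad(a\ge3),$$
$$\operatorname{Cov}\big(h_a(x_e),h_b(x_e)\big)=I(a=b)+\{\mu_{ab1}/2+o(1)\}\delta_e^2 .$$
The third cumulants tend to $\mu_{abc}/\sqrt2$, and the fourth are bounded. Since $\sum\delta_e^2=p\theta_n$ and $\sum\delta_e^4\to2\kappa\theta^2$, these terms produce the stated formulas.

*Step 4: terms with $v\ge3$.* Now $C_\infty=0$. Suppose first that some $a_s\ge2$, and mark the edge $e_s$. There are three cases.

If $v<k$, the contribution is $O(p^{-1}m^{-1/4})$ by (4).

Suppose $\mathcal G$ is a tree or is disconnected. Let $T$ be its number of tree components, so that $T\ge v-k$. By (a)–(c), the $M$-degrees sum to at least $4$ on every component, and to at least $8$ on a tree component containing the marked edge. Hence $|M|\ge2T+2\ge2(v-k)+2$. Taylor's theorem and (4) bound the contribution by
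$$O\big(p^{v-k}\,m^{-1/4}\,p^{-(v-k)-1}\big)=o(p^{-1}).$$

In the remaining case, $\mathcal G$ is connected and $v=k$. By (a) and (4), $C(\delta)-C(0)=O(m^{-1/4}/p)$. If $\mathcal G$ has a bridge, then $C(0)=0$. Otherwise $\mathcal G$ is a cycle of length $k\ge3$. Let $c_{s,j}$ be the coefficients of $h_{a_s}$ in the orthonormal Gegenbauer basis, and let $D_j$ be the dimension of the spherical harmonics of degree $j$. The addition formula gives
$$C(0)=\sum_{j\ge4}D_j^{1-k/2}\prod_s c_{s,j}=O(D_4^{-1/2})=O(m^{-2}).$$
So this contribution is also $o(p^{-1})$.

For $\operatorname{Var}Z$ there is no marked edge. Claims (a)–(c) still give $|M|\ge2(v-2)$ for $v=3,4$, so these terms contribute $O(m^{-1/4})=O(p^{-1/4})$. $\square$

Write $Y\prec a_n$ if, for all $q<\infty$ and $\varepsilon>0$, we have $\|Y\|_{L^q}\le p^\varepsilon a_n$ for all large $n$. This relation respects products, and maxima over polynomially many terms that satisfy it uniformly. Since $\|G\|\prec\sqrt m$ and $\|\Gamma\|$ is bounded,
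$$\max_e|x_e|\prec1,\qquad\max_i\sqrt m/|X_i|\prec1,\qquad\|U\|\prec1 .$$
For an $m\times p$ matrix $A$, let $|A|_\infty$ be the largest Euclidean norm of a column.

**Lemma 2.** *Let $S=N^{-1/2}\sum h(x_e)$ be a linear combination of the $F_a$ with a unit coefficient vector, regarded as a function of $X$. For every $k\ge1$,*
$$\sup_{|A^1|_\infty,\dots,|A^{k-1}|_\infty\le1}\big|\nabla^kS[A^1,\dots,A^{k-1},\,\cdot\,]\big|_\infty\prec p^{-1/2},\tag{5}$$
*and the Hilbert–Schmidt norms satisfy $\|\nabla^kS\|_{HS}\prec1$.*

*Proof.* Column $i$ of $\nabla S$ is
$$N^{-1/2}J_i\sum_{j\ne i}h'(x_{ij})u_j,\qquad J_i=\sqrt m\,|X_i|^{-1}(I-u_iu_i^{\mathsf T}).$$
Along the directions in (5), each derivative of $u_j$ of positive order has norm $\prec m^{-1/2}$. Hence all derivatives of $x_{ij}$ and $J_i$ are $\prec1$.

By Leibniz's rule, each term in (5) is $N^{-1/2}$ times an operator of norm $\prec1$, applied to a sum $\sum_jc_j\tilde u_j$ with $\max|c_j|\prec1$. If $\tilde u_j=u_j$, this sum has norm at most $\|U\||c|\prec\sqrt p$. If $\tilde u_j$ is a derivative of $u_j$, its norm is $\prec p/\sqrt m=O(\sqrt p)$. This proves (5).

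For a map $\Theta$ between Euclidean spaces, put $[\Theta]_k=\sup_{|w|=1}\|\nabla^k\langle w,\Theta\rangle\|_{HS}$. By the chain rule, $[\Theta\circ\Theta']_k$ is bounded by a polynomial in the $[\Theta]_j$ and $[\Theta']_j$, $j\le k$. This polynomial does not depend on the dimensions. We factor $S$ as
$$X\mapsto\sqrt m\,U\mapsto(x_e)\mapsto S.$$

For the third map, $[\cdot]_k^2=N^{-1}\sum h^{(k)}(x_e)^2\prec1$. The second map is quadratic, with $[\cdot]_1\le\sqrt2\|U\|$ and $[\cdot]_2=\sqrt2$. The first map acts column by column, and $[\cdot]_1=\max\|J_i\|\prec1$. Each term of $\nabla^j|X_i|^{-1}$ contains at most $j/2$ identity matrices, so its Hilbert–Schmidt norm is $O(m^{j/4}|X_i|^{-1-j})$. For the first map this gives $[\cdot]_k\prec m^{1/2-k/4}\le1$ when $k\ge2$. $\square$

In particular, as a function of $G$, the vector $F$ belongs to any given Gaussian Sobolev space once $n$ is large. The singular sets $\{X_i=0\}$ have codimension $m$ and do not affect this.

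Write points of $\mathbb R^K$ as $(s,w)$, where $w=(w_2,\dots,w_K)$, and let $\mathcal D=[-\log p,\log p]^K$. The symbol $o^*(1/p)$ denotes a function bounded on $\mathcal D$ by $\varepsilon_np^{-1}(1+|s|+|w|)^L$, with $L$ fixed and $\varepsilon_n\to0$. Put $\nu_*=(3-\kappa)\theta$.

**Lemma 3.** *Let $j=0$ under $H_0$, and $j=1$ under a dense alternative. The law of $F$ is within $O(p^{-3})$ in total variation of a measure on $\mathcal D$ with density*
$$f_j(s,w)=\pi_j(s)\phi(w)\Big\{1+\frac{R(s,w)}p-j\,\frac{\theta\nu_*w_2}{\sqrt3\,p}+o^*(1/p)\Big\}.$$
*The polynomial $R$ is the same for both values of $j$. The function $\pi_j$ is the $N(EZ,\operatorname{Var}Z)$ density times a factor $1+\tilde\pi_j$, where $\tilde\pi_j$ is a polynomial of bounded degree with coefficients $O(p^{-1/3})$.*

*Proof. Step 1: small frequencies.* Take $S$ as in Lemma 2, center it, and regard it as a function of $G$. Let $G_u=uG+\sqrt{1-u^2}\,G'$, where $G'$ is an independent copy of $G$. Write $E'$ for expectation over $G'$, and define
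$$\tau_0=S,\qquad\tau_{k+1}(G)=\int_0^1E'\big\langle\nabla S(G),(\nabla\tau_k)(G_u)\big\rangle\,du .$$
The Gaussian covariance identity gives $\operatorname{Cov}(\tau_k,g(S))=E\{\tau_{k+1}g'(S)\}$.

By induction, $\tau_k$ for $k\ge1$ is a finite sum of averages, with weights in $[0,1]$, of tensor contractions along trees with $k+1$ nodes. A node of degree $l$ carries $\nabla_X^lS$, evaluated at a matrix distributed as $X$. Each edge carries multiplication by $\Gamma$, which is bounded for $|\cdot|_\infty$. Contract toward one leaf using (5), and finish with $|\langle A,A'\rangle|\le p|A|_\infty|A'|_\infty$. Hölder's and Jensen's inequalities give
$$\tau_k\prec p\cdot p^{-(k+1)/2}=p^{-(k-1)/2}.$$

Iterating the covariance identity shows that $\Psi(t)=Ee^{itS}$ satisfies
$$\Psi'(t)=i\sum_{k=1}^{J-1}(it)^kE(\tau_k)\,\Psi(t)+i(it)^JE(\tau_Je^{itS}).$$
Comparing Taylor coefficients, the $k$th cumulant of $S$ is
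$$c_k=(k-1)!\,E\tau_{k-1}\prec p^{-(k-2)/2}.\tag{6}$$
By polarization, the same bound holds for the joint cumulants of $F$.

For $|t|\le p^{1/10}$ we have $\sum_{3\le k\le J}|c_kt^k|=O(p^{-1/6})$. Solving the differential equation therefore gives
$$\Psi(t)=\exp\Big\{\sum_{k=2}^J\frac{c_k(it)^k}{k!}\Big\}+O\big(p^{(J+1)/10-(J-1)/2+\varepsilon}\big).$$

Let $\phi_*$ be the density of $N(EZ,\operatorname{Var}Z)\otimes N(0,I_{K-1})$. Let $\mathcal E$ be the cumulant generating polynomial of $F$ up to degree $J$, minus that of $\phi_*$. Define
$$f=\sum_{l=0}^J\frac{\mathcal E(-\partial)^l}{l!}\phi_* .$$
By Lemma 1 and (6), $\mathcal E(it)=O(p^{-1/6})$ for $t\in\mathbb R^K$ with $|t|\le p^{1/10}$. Hence, for any $D$, we can choose $J$ so that the Fourier transform of $f$ equals $Ee^{i\langle t,F\rangle}+O(p^{-D})$ on this ball.

*Step 2: large frequencies.* Let $\Sigma_{ab}=\langle\nabla_GF_a,\nabla_GF_b\rangle$. By (5), the Euclidean norm of $\nabla_G\Sigma_{ab}$ is $\prec p^{-1/2}$. The Gaussian Poincaré inequalities give $\Sigma-E\Sigma\prec p^{-1/2}$ and $E\Sigma\ge\operatorname{Cov}F\to I$.

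Let $\chi\in[0,1]$ be a fixed smooth function of $\det\Sigma$, equal to $0$ below $1/4$ and to $1$ above $1/2$. Then $P(\chi\ne1)=O(p^{-D})$ for every $D$. If $Y$ is smooth and vanishes where $\det\Sigma<1/4$, Gaussian integration by parts gives
$$it_aE\big(Ye^{i\langle t,F\rangle}\big)=E\Big[e^{i\langle t,F\rangle}\,\nabla^*\Big\{Y\sum_b(\Sigma^{-1})_{ab}\nabla F_b\Big\}\Big].$$
The adjoint $\nabla^*$ maps the Gaussian Sobolev space $\mathbb D^{k,q}$ boundedly into $\mathbb D^{k-1,q}$ for $1<q<\infty$, with constants that do not depend on the dimension [12, Proposition 1.5.7]. Starting from $Y=\chi$, iterating, and using the Hilbert–Schmidt bounds of Lemma 2, we obtain
$$\big|E\chi e^{i\langle t,F\rangle}\big|=O(p^\varepsilon|t|^{-k})\quad\text{for every }k\text{ and }\varepsilon>0.$$

By Step 1 and Fourier inversion, for large $J$ the law of $F$ weighted by $\chi$ has a density uniformly within $O(p^{-4})$ of $f$. Since $\int_{\mathcal D}f=1+O(p^{-3})$, the total variation claim follows with $f_j=fI_{\mathcal D}$.

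*Step 3: the form of $f$.* Split $\mathcal E=\mathcal E_1+\mathcal E_2$, where $\mathcal E_1$ consists of the monomials in the first coordinate alone. The coefficients of $\mathcal E_1$ are $O(p^{-1/3})$, and the terms of $f$ that involve only $\mathcal E_1$ give $\pi_j(s)\phi(w)$.

By Lemma 1 and (6), the coefficients of $\mathcal E_2$ are $O(1/p)$, and those of degree at least four are $o(1/p)$. The remaining terms of $f$ therefore sum to $\mathcal E_2(-\partial)\phi_*+\phi_*\,o^*(1/p)$.

Put $s'=s-\theta$, and define
$$T(w)=-\frac1{6\phi(w)}\sum_{a,b,c\ge2}\mu_{abc}\,\partial_{abc}\phi(w),\qquad V(w)=\frac12\sum_{a,b\ge2}\mu_{ab1}\{w_aw_b-I(a=b)\}.$$
Up to $o^*(1/p)$, the ratio $\mathcal E_2(-\partial)\phi_*/\phi_*$ is $1/p$ times the sum of three terms:

* $T+s'V+\sqrt3(s'^2-1)w_2$, from the third cumulants;
* $\theta V+2\sqrt3\,\theta s'w_2$, from the covariances;
* $\kappa\theta^2w_2/\sqrt3$, from the mean.

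Their sum is $R-(3-\kappa)\theta^2w_2/\sqrt3$, where $R=T+sV+\sqrt3(s^2-1)w_2$. $\square$

*Proof of Theorem 2.* Let $z_0$ be the exact critical value of $Z$, so that $z_0\to z$. Put $\Lambda=\log(\pi_1/\pi_0)$ and $\lambda=e^{\Lambda(z_0)}$. By Lemmas 1 and 3, $\lambda$ is bounded and $\Lambda'=\theta+o(1)$ uniformly on $|s|\le\log p$. Hence, on $\mathcal D$,
$$\log\frac{f_1}{\lambda f_0}=\{\theta+o(1)\}(s-z_0)-\frac{\theta\nu_*w_2}{\sqrt3\,p}+o^*(1/p).\tag{7}$$

Say that a set $A\subset\mathcal D$ has *center* $z'$ and *slope* $\nu$ if, for some $L$ and some $\varepsilon_n\to0$, it lies between the two sets
$$\mathcal D\cap\Big\{s>z'+\frac{\nu w_2}{\sqrt3\,p}\pm\frac{\varepsilon_n(1+|w|)^L}p\Big\}.$$
Suppose $A$ has center $z_0$ and slope $\nu$. Substitute $s=z_0+u/p$, and use (7), the bound $f_1\le C\phi(w)$, and dominated convergence. This gives
$$\begin{aligned}p^2\int\{I_A-I(s>z_0)\}(f_1-\lambda f_0)&\to\theta\phi(\theta-z)\,E\int_{\nu\xi/\sqrt3}^0\Big(u-\frac{\nu_*\xi}{\sqrt3}\Big)du\\&=\frac{\theta\phi(\theta-z)}6\big\{\nu_*^2-(\nu_*-\nu)^2\big\}.\end{aligned}\tag{8}$$

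Since $\psi_n$ has size at most $\alpha$, Lemma 3 gives
$$E\psi_n-\beta_S\le\int\{\psi_n-I(s>z_0)\}(f_1-\lambda f_0)+O(p^{-3}).$$
The integral is largest when $\psi_n$ is the indicator of $A=\{f_1>\lambda f_0\}$.

The last two terms of (7) are $o(1)$ uniformly on $\mathcal D$. So for $|s-z_0|\ge1$, membership in $A$ is decided by the sign of $s-z_0$. Solving (7) for $|s-z_0|<1$ shows that $A$ has center $z_0$ and slope $\nu_*$. The theorem follows from (8). $\square$

*Proof of Theorem 3.* Take $K=4$ and $g_k(y)=y^k$. Let $\omega_e=h_1(x_e)/\sqrt N$ and $P_k=\sum\omega_e^k$. Then $\ell_n=2\sup_{t\ge0}\sum\log(1+t\omega_e)$.

For $k\le4$, the function $h_1^k$ is a polynomial in $y$ of degree $k$. So, with $E_0$ denoting null expectation,
$$P_k=N^{1-k/2}\Big\{E_0h_1^k+N^{-1/2}\sum_aE_0(h_1^kh_a)F_a\Big\}.$$
Likewise,
$$Q_n=\frac p{p+4}\Big\{1+N^{-1/2}\sum_a\frac{E_0(y^2h_a)}{E_0y^2}F_a\Big\}.$$
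The null moments of $x_e$ differ from the normal moments by $O(1/m)$. Hence, up to affine functions of $F$ with coefficients $O(p^{-2})$,
$$P_2=1+\frac{4Z+2\sqrt3F_2}p,\qquad P_3=\frac4p,\qquad P_4=0,\qquad Q_n=1+\frac{4Z-4+4F_2/\sqrt3}p .$$

Outside an event of probability $O(p^{-3})$, we have $F\in\mathcal D$ and $\max|\omega_e|\le p^{-9/10}$. Then, for $0\le t\le3\log p$,
$$\sum_e\log(1+t\omega_e)=tZ-\frac{t^2P_2}2+\frac{t^3P_3}3-\frac{t^4P_4}4+O(p^{-5/2}).$$
This is negative at $t=3\log p$, so by concavity the maximizer lies in this range. Maximizing gives
$$\ell_n=I(Z>0)\Big\{\frac{Z^2}{P_2}+\frac{2Z^3P_3}{3P_2^3}+Z^4\Big(P_3^2-\frac{P_4}2\Big)\Big\}+O(p^{-5/2}).$$
Expanding $1/P_2$ and $Q_n^\gamma$, we obtain $\ell_{n,\gamma}=I(Z>0)\Pi(F)+O(p^{-5/2})$, where
$$\Pi(s,w)=s^2\Big[1+\frac1p\Big\{\Big(4\gamma-\frac43\Big)s-4\gamma-\frac{2(3-2\gamma)w_2}{\sqrt3}\Big\}+\frac{\tilde\Pi(s,w)}{p^2}\Big].$$
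Here $\tilde\Pi$ is a polynomial with bounded degree and bounded coefficients.

On $\mathcal D\cap\{s>0\}$ we have $\partial_s\sqrt\Pi=1+o(1)$ and $f_j\le C\phi(w)$. Let $z_1\to z$, and put $A=\mathcal D\cap\{s>0,\ \Pi>z_1^2\}$. Under both hypotheses, each of the events $\{\ell_{n,\gamma}>z_1^2\}$ and $\{\ell_{n,\gamma}\ge z_1^2\}$ then differs from $\{F\in A\}$ by an event of probability $O(p^{-5/2})$. Solving $\Pi=z_1^2$ shows that $A$ has center and slope
$$z'=z_1+\frac{2z^2/3-2\gamma z(z-1)}p,\qquad\nu=(3-2\gamma)z.\tag{9}$$

Now let $z_1^2$ be the exact critical value of $\ell_{n,\gamma}$. It tends to $z^2$ by the expansion above. This test and Schott's test have the same size, and $w_2$ has mean zero under $\phi$. Therefore
$$O(p^{-5/2})=\int\{I_A-I(s>z_0)\}f_0=-\{\phi(z)+o(1)\}(z'-z_0)+o(p^{-1}).$$
Thus $z'=z_0+o(1/p)$, so $A$ also has center $z_0$. Using equality of the sizes once more,
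$$\beta_\gamma-\beta_S=\int\{I_A-I(s>z_0)\}(f_1-\lambda f_0)+O(p^{-5/2}).$$
The theorem follows from (8) and (9). $\square$

*Proof of Proposition 2.1.* Apply (9) with $z_1=z$, first with exponent $\gamma$ and then with exponent $0$. The first boundary lies below the second by the signed amount
$$\frac{2\gamma z(z-1)+2\gamma zw_2/\sqrt3}{p}+o^*(1/p).$$
Between the boundaries, $f_j\le C\phi(w)$ and $f_j\to\phi(z-\theta)\phi(w)$ for each $w$. Integrating over $w$ removes the term in $w_2$ and gives the result. $\square$
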